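\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Sone}{\mathbb{S}^1}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\cS}{\mathcal{S}}

\begin{document}

\title{An exact energy function for the constrained acrobot: a short proof of energy injection and dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moran-MacDonald, Maggiore, and Wang proposed a virtual nonholonomic constraint that ties the hip angle of an acrobot to its angular momentum. They showed that a sufficiently small gain drives the constrained dynamics across a given compact band of oscillations or rotations, upward or downward in energy according to the sign of the gain. We give a short proof for the same model: no friction, equal links and point masses, and motion on the constraint manifold. The proof rests on an explicit function that equals the pendulum energy at zero gain and, at any other gain, is strictly monotone along nonconstant solutions. It uses no Poincar\'e map expansion and no numerical integration, and it dispenses with the integral hypothesis originally imposed on rotations. The same function shows that, for every positive gain, all solutions except two equilibria and two other orbits end up rotating with unbounded speed.
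\end{abstract}

\section{Introduction}\label{sec:introduction}

A gymnast hanging from a high bar can apply almost no torque at the hands, yet well-timed hip movements build a small swing into full circles. The acrobot, a double pendulum with a motor only between its links, is the standard model of this feat. In~\cite{MMW}, Moran-MacDonald, Maggiore, and Wang encode the timing in a virtual nonholonomic constraint (\textsc{vnhc}). The hip angle is made proportional to $\arctan(Ip)$, where $p$ is the angular momentum about the bar and $I$ is a gain. Their main result, \cite[Theorems~4 and~5]{MMW}, says that on compact bands of oscillations or rotations, small positive $I$ injects energy and small negative $I$ removes it.

The proof in~\cite{MMW} is perturbative. It introduces separate coordinates for oscillations and for rotations, adapted from~\cite{MMC}, eliminates time, expands a Poincar\'e map to first order in $I$, and bounds the remainder. Everything then depends on the sign of an integral. For oscillations, the integrand comes from symbolic computation and the sign is read from a graph. For rotations, the sign is a hypothesis of the theorem.

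\textbf{Contributions of this article:}
We replace this analysis by one identity. For the frictionless point-mass acrobot of~\cite{MMW}, restricted to the constraint manifold, Lemma~\ref{lem:W} gives a function $W$ that reduces to the pendulum energy at $I=0$ and satisfies
\[
\dot W = I\cdot(\text{a positive function})\cdot\dot p^{\,2}
\]
exactly. Both theorems of~\cite{MMW} follow from a single compactness argument, the second without its integral hypothesis. They appear below as Theorems~\ref{thm:osc} and~\ref{thm:rot}. Since the identity holds for all $I$, it also settles the question in~\cite[Remark~2]{MMW} of whether growing oscillations become rotations. Theorem~\ref{thm:global} shows that, for every $I>0$, they do unless they lie on one of the two orbits that converge to the upright equilibrium.

\textbf{Related literature:}
The closest work is~\cite{MMW}, to which the constraint and the statements of Theorems~\ref{thm:osc} and~\ref{thm:rot} are due. We know of no other proof of these theorems. Constraints involving the unactuated momentum go back to Griffin and Grizzle~\cite{GG15}. Recent work on swing-up and energy pumping, such as~\cite{Sachtler,Brook}, analyzes different controllers.

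The ingredients of our proof are known. Olfati-Saber~\cite{Olfati} obtains a normal form for the acrobot by pairing $p$ with the torso angle shifted by a function of the hip angle. Formalskii~\cite{Formalskii} pumps and damps a double pendulum by treating its inner angle as the control of a second-order system. The coordinates we use, namely $p$ and the direction of the centre of mass, appear in the work of Gong and Grizzle~\cite{GG21} on bipeds. The coefficient $\gamma$ that fixes the sign of $\dot W$ is, up to sign, Featherstone's angular velocity gain~\cite{Featherstone}.

In these coordinates the constrained acrobot resembles a Li\'enard system. Our function $W$ is the analogue of the classical energy of such a system, and we combine it with LaSalle's invariance argument~\cite{LaSalle}. What we add is the observation that this construction is exact for the constraint of~\cite{MMW}, and the consequences of that fact.

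\textbf{Paper organization:}
Section~\ref{sec:problem} sets up the constrained dynamics and the definitions. Section~\ref{sec:results} states the results, Section~\ref{sec:proof} proves them, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
We write $q$, $a$, and $p$ for the variables called $q_u$, $q_a$, and $p_u$ in~\cite{MMW}, and we set $c:=\cos a$. The norm of $x=(q,p)\in\Sone\times\R$ is the Euclidean norm, with $q$ taken in $\mathopen]-\pi,\pi]$. A dot denotes differentiation along the constrained dynamics, so that $\dot q$ and $\dot p$ are functions of $(x,I)$.

\section{Problem Formulation}\label{sec:problem}

The acrobot has two massless links of length $l$, each ending in a point mass $m$, and no friction. The torso makes an angle $q$ with the downward vertical, and $a$ is the actuated hip angle. The inertia matrix and the potential energy are
\[
ml^2\begin{bmatrix}3+2c & 1+c\\ 1+c & 1\end{bmatrix},
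\qquad -mgl\big(2\cos q+\cos(q+a)\big).
\]
The momentum conjugate to $q$ is thus
\[
p=ml^2\big((3+2c)\dot q+(1+c)\dot a\big),
\]
and $\dot p$ is the gravitational torque about the bar. The \textsc{vnhc} of~\cite{MMW} is
\begin{equation}\label{eq:vnhc}
a=f(p):=\bar q_a\arctan(Ip),
\end{equation}
where $\bar q_a>0$ is fixed throughout and $I\in\R$. Note that $f'(p)=\bar q_aI/(1+I^2p^2)$ has the sign of $I$. When~\eqref{eq:vnhc} holds, the state $x=(q,p)\in\Sone\times\R$ obeys
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot q&=\frac{p}{ml^2(3+2c)}-\frac{1+c}{3+2c}\,f'(p)\,\dot p,\\
\dot p&=-mgl\big(2\sin q+\sin(q+a)\big),
\end{aligned}
\end{equation}
with $a=f(p)$. These are the constrained dynamics~\cite[Eqn.~(20)]{MMW}. Because $|\dot p|\le 3mgl$, the solution $x(t)$ with $x(0)=x_0$ exists for all time.

For $I=0$, system~\eqref{eq:dyn} is a pendulum with energy
\[
E(q,p):=\frac{p^2}{10ml^2}+3mgl(1-\cos q).
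\]
The level $\bar R:=E(\pi,0)=6mgl$ separates its oscillations from its rotations. We write $E_R$, $E_{<R}$, $E_{>R}$, and $E_{[R_1,R_2]}$ for the sets on which $E=R$, $E<R$, $E>R$, and $R_1\le E\le R_2$.

Following~\cite{MMW}, progress is measured on the sections
\[
\begin{aligned}
\cP_o&:=\{x\in E_{<\bar R}: q>0,\ p=0\},\\
\cP_r&:=\{x\in E_{>\bar R}: q=0\}.
\end{aligned}
\]
A solution is an \emph{oscillation} over a time interval if it meets $\cP_o$ in a discrete set during that interval. It is a \emph{rotation} if the same holds for $\cP_r$. The oscillation or rotation \emph{gains energy} if the norms of its successive crossing points increase, and \emph{loses energy} if they decrease.

\section{Energy Injection and Dissipation}\label{sec:results}

The first two theorems contain the main result of~\cite{MMW}.

\begin{thm}[oscillations]\label{thm:osc}
Let $0<R_1<R_2<\bar R$. There is $I^\star>0$ such that, whenever $0<|I|\le I^\star$ and $x_0\in E_{[R_1,R_2]}$, the solution of~\eqref{eq:dyn} behaves as follows.
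\begin{itemize}
\item If $I>0$, it reaches $E_{R_2}$ at a finite time $\bar t\ge0$ and is an oscillation gaining energy over $[0,\bar t]$.
\item If $I<0$, it reaches $E_{R_1}$ at a finite time $\bar t\ge0$ and is an oscillation losing energy over $[0,\bar t]$.
\end{itemize}
Over $[0,\bar t]$, the solution stays in $E_{<\bar R}$ and turns clockwise about the origin of the $(q,p)$-plane.
\end{thm}

\begin{thm}[rotations]\label{thm:rot}
Let $\bar R<R_1<R_2$. There is $I^\star>0$ such that, whenever $0<|I|\le I^\star$ and $x_0\in E_{[R_1,R_2]}$, the solution of~\eqref{eq:dyn} behaves as follows.
\begin{itemize}
\item If $I>0$, it reaches $E_{R_2}$ at a finite time $\bar t\ge0$ and is a rotation gaining energy over $[0,\bar t]$.
\item If $I<0$, it reaches $E_{R_1}$ at a finite time $\bar t\ge0$ and is a rotation losing energy over $[0,\bar t]$.
\end{itemize}
Over $[0,\bar t]$, the solution stays in $E_{>\bar R}$ and $\dot q$ never vanishes.
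\end{thm}

\begin{IEEEproof}
Both theorems are proved in Section~\ref{sec:proof-main}.
\end{IEEEproof}

\begin{rem}
In~\cite[Theorem~5]{MMW}, an integral $S(r)$ is assumed to have a positive lower bound on a compact range of $r$. Our proof does not involve $S$, but it is easy to see that the assumption always holds. Put $k=m^2gl^3$ and, for $r>\sqrt{60k}$, let $P(q)=\sqrt{r^2-30k(1-\cos q)}$. The definition in~\cite{MMW} can be rewritten as
\[
S(r)=\frac{5k\bar q_a}{r}\int_0^{2\pi}\Big(\frac{18k\sin^2q}{P}-P\cos q\Big)dq .
\]
Since $P'=-15k\sin q/P$, integrating the last term by parts gives
\[
S(r)=\frac{15k^2\bar q_a}{r}\int_0^{2\pi}\frac{\sin^2q}{P}\,dq,
\]
which is continuous and positive.
\end{rem}

The next result goes beyond~\cite{MMW} and is not needed for the two theorems above. It places no restriction on the size of the gain.

\begin{thm}[global behaviour]\label{thm:global}
Let $I\ne0$, and let $\cS$ be the set of initial conditions whose solutions under~\eqref{eq:dyn} converge to $(\pi,0)$. Then $\cS$ consists of $(\pi,0)$ and two other orbits. For every $x_0\notin\cS\cup\{(0,0)\}$, the following hold.
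\begin{itemize}
\item If $I>0$, then $|p(t)|\to\infty$ and $|\dot q(t)|\to\infty$, and from some time on the solution is a rotation gaining energy.
\item If $I<0$, then $x(t)\to(0,0)$.
\end{itemize}
\end{thm}

\begin{IEEEproof}
See Section~\ref{sec:proof-global}.
\end{IEEEproof}

\section{Proofs of the Theorems}\label{sec:proof}

We use two textbook facts about smooth vector fields on a surface; see~\cite[Sections~2.7 and~3.2]{Perko}.
\begin{itemize}
\item[(F1)] A solution that stays in a compact set for $t\ge0$ approaches its $\omega$-limit set, which is nonempty, connected, and invariant.
\item[(F2)] If the Jacobian at an equilibrium has negative determinant, then exactly two nonconstant orbits converge to that equilibrium as $t\to+\infty$.
\end{itemize}
The second is needed only for Theorem~\ref{thm:global}.

The idea is to follow the centre of mass instead of the torso. Write $2+e^{ia}=\rho(a)e^{i\alpha(a)}$, where
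\[
\rho(a):=\sqrt{5+4c},\qquad \alpha(a):=\arctan\frac{\sin a}{2+c}.
\]
The centre of mass then lies at the angle
\[
\theta:=q+\alpha(f(p))
\]
from the downward vertical. With $\sigma(a):=(3+2c)\rho(a)$, define
\begin{equation}\label{eq:W}
W(q,p):=\int_0^p\frac{3s\,ds}{ml^2\,\sigma(f(s))}+3mgl(1-\cos\theta).
\end{equation}
This function is smooth in $(q,p,I)$. For $I=0$ we have $\theta=q$ and $\sigma=15$, so $W=E$.

\begin{lemma}\label{lem:W}
Let $I\neq0$.
\begin{itemize}
\item[(a)] Along every solution of~\eqref{eq:dyn} other than the equilibria $(0,0)$ and $(\pi,0)$, the function $W$ is strictly increasing if $I>0$ and strictly decreasing if $I<0$.
\item[(b)] Every solution that is bounded for $t\ge0$ converges to $(0,0)$ or to $(\pi,0)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
The imaginary part of $e^{iq}(2+e^{ia})=\rho e^{i\theta}$ gives $2\sin q+\sin(q+a)=\rho\sin\theta$. Also, $\alpha'(a)=(1+2c)/(5+4c)$. Hence~\eqref{eq:dyn} becomes
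\begin{equation}\label{eq:com}
\dot\theta=\frac{p}{ml^2(3+2c)}-\gamma f'(p)\,\dot p,\qquad
\dot p=-mgl\,\rho\sin\theta,
\end{equation}
where
\[
\gamma:=\frac{1+c}{3+2c}-\frac{1+2c}{5+4c}=\frac{2+c}{(3+2c)(5+4c)}>0.
\]
Differentiating~\eqref{eq:W} and substituting $mgl\sin\theta=-\dot p/\rho$, we obtain
\begin{equation}\label{eq:Wdot}
\dot W=\frac{3\dot p}{\rho}\left(\frac{p}{ml^2(3+2c)}-\dot\theta\right)
=\frac{3\gamma}{\rho}\,f'(p)\,\dot p^{\,2}.
\end{equation}
So $W$ is monotone in the stated direction. Suppose it is constant over a time interval. There $\dot p=0$, so $\sin\theta=0$ and hence $\dot\theta=0$. By~\eqref{eq:com}, $p=0$, and then $q=\theta\in\{0,\pi\}$. This proves~(a).

Along a bounded solution, $W$ is monotone and bounded, so it has a limit and is constant on the $\omega$-limit set. That set is invariant, so by~(a) it contains only the points $(0,0)$ and $(\pi,0)$. Now (F1) gives~(b).
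\end{IEEEproof}

\subsection{Proof of Theorems~\ref{thm:osc} and~\ref{thm:rot}}\label{sec:proof-main}

\emph{Choice of $I^\star$.}
Take $\varepsilon>0$ such that $[R_1-2\varepsilon,R_2+2\varepsilon]$ contains neither $0$ nor $\bar R$, and let $N:=E_{[R_1-2\varepsilon,R_2+2\varepsilon]}$. This set is compact and contains neither equilibrium. In the setting of Theorem~\ref{thm:osc} we have $|q|<\pi$ on $N$, and in that of Theorem~\ref{thm:rot} we have $p\ne0$ on $N$. Consider the following inequalities on $N$:
\begin{align}
&|W-E|<\varepsilon &&\text{(both theorems)},\label{eq:close}\\
&p\dot q-q\dot p>0 &&\text{(Theorem~\ref{thm:osc})},\label{eq:wind}\\
&p\dot q>0,\quad p\,\partial_pW>0 &&\text{(Theorem~\ref{thm:rot})}.\label{eq:spin}
\end{align}
They hold at $I=0$, where
\[
W=E,\quad p\dot q=p\,\partial_pW=\frac{p^2}{5ml^2},\quad -q\dot p=3mgl\,q\sin q .
\]
By continuity and compactness, there is $I^\star>0$ such that they hold for all $|I|\le I^\star$.

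\emph{The target level is reached.}
Let $0<I\le I^\star$ and $x_0\in E_{[R_1,R_2]}$, and let $\bar t\in[0,\infty]$ be the first time at which $E(x(t))=R_2$. Before $\bar t$, the solution can leave $N$ only through the level $R_1-2\varepsilon$. But as long as it has stayed in $N$, Lemma~\ref{lem:W}(a) and~\eqref{eq:close} give
\[
E(x(t))>W(x(t))-\varepsilon\ge W(x_0)-\varepsilon>R_1-2\varepsilon .
\]
So it remains in $N$ up to time $\bar t$. If $\bar t$ were infinite, Lemma~\ref{lem:W}(b) would put an equilibrium in $N$. Hence $\bar t<\infty$.

For $-I^\star\le I<0$, let $\bar t$ be the first time at which $E(x(t))=R_1$. The same argument applies with
\[
E(x(t))<W(x(t))+\varepsilon\le W(x_0)+\varepsilon<R_2+2\varepsilon .
\]

\emph{The crossings are monotone.}
In Theorem~\ref{thm:osc}, inequality~\eqref{eq:wind} says that the polar angle of $(q,p)$ is strictly decreasing. The solution therefore turns clockwise and meets $\cP_o$ finitely often in $[0,\bar t]$. On $\cP_o$ we have $p=0$ and $\theta=q$, so $W=3mgl(1-\cos q)$ is a strictly increasing function of $\|x\|=q\in\mathopen]0,\pi\mathclose[$.

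In Theorem~\ref{thm:rot}, $p$ keeps one sign over $[0,\bar t]$, and by~\eqref{eq:spin} so does $\dot q$. The solution therefore meets $\cP_r$ finitely often, always on the same one of the two segments that make up $N\cap\cP_r$. On that segment, by~\eqref{eq:spin}, $W$ is a strictly increasing function of $\|x\|=|p|$.

In both cases the norms of the crossing points are ordered in the same way as their values of $W$. By Lemma~\ref{lem:W}(a), they strictly increase if $I>0$ and strictly decrease if $I<0$. This proves both theorems.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:global}}\label{sec:proof-global}

The pair $(\theta,p)$ gives global coordinates on $\Sone\times\R$. The Jacobian of~\eqref{eq:com} at $(\pi,0)$ is
\[
\begin{bmatrix}-mgl\,\bar q_aI/5 & 1/(5ml^2)\\ 3mgl & 0\end{bmatrix},
\]
with determinant $-3g/(5l)<0$. The description of $\cS$ follows from (F2). Next, $1\le\sigma\le15$ implies
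\begin{equation}\label{eq:proper}
\frac{p^2}{10ml^2}\le W\le\frac{3p^2}{2ml^2}+6mgl .
\end{equation}
By Lemma~\ref{lem:W}(b), a solution with $x_0\notin\cS$ along which $W$ is bounded must therefore converge to $(0,0)$. If $I<0$, then $W$ decreases and hence is bounded, which proves the claim in that case.

Let $I>0$ and $x_0\notin\cS\cup\{(0,0)\}$. Since $W$ vanishes only at $(0,0)$, we have $W(x(t))\ge W(x_0)>0$, so the solution does not converge to $(0,0)$. The increasing function $W(x(t))$ is thus unbounded, and~\eqref{eq:proper} gives $|p(t)|\to\infty$.

The functions $f'$, $\alpha'$, and $\dot p$ are bounded. By~\eqref{eq:dyn} and~\eqref{eq:W}, there is then a constant $C$ such that, on the whole cylinder,
\[
\min\{p\dot q,\ p\,\partial_pW\}\ge\frac{p^2}{5ml^2}-C|p| .
\]
Hence $|\dot q(t)|\to\infty$. Moreover, there is $p_*>0$ such that~\eqref{eq:spin} and $E>\bar R$ hold wherever $|p|\ge p_*$. From some time on, the solution stays in one component of this region. It then crosses $\cP_r$ at isolated times, along a half-line on which $W$ strictly increases with $|p|$. By Lemma~\ref{lem:W}(a), it is a rotation gaining energy.
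\hfill\IEEEQED

\section{Conclusion}\label{sec:conclusion}

Under the constraint~\eqref{eq:vnhc}, the acrobot of~\cite{MMW} has an energy function whose derivative is the signed square~\eqref{eq:Wdot}. The sign comes from the inequality $2+\cos a>0$, for oscillations and rotations alike. A small gain is needed in our proof only to pass from $W$ to the nominal energy $E$ and its sections. As in~\cite{MMW}, the theorems concern the frictionless model with equal links and point masses, initialized on the constraint manifold. We have not analyzed friction, other mass distributions, or the transient during which the constraint is being enforced.

\end{document}
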